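\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\LTL}{\ensuremath{\mathsf{LTL}}}
\newcommand{\FO}{\ensuremath{\mathsf{FO}}}
\newcommand{\SLTL}{\ensuremath{\mathsf{SafetyLTL}}}
\newcommand{\CLTL}{\ensuremath{\mathsf{coSafetyLTL}}}
\newcommand{\SFO}{\ensuremath{\mathsf{SafetyFO}}}
\newcommand{\CFO}{\ensuremath{\mathsf{coSafetyFO}}}
\newcommand{\SAFE}{\ensuremath{\mathsf{SAFETY}}}
\newcommand{\COSAFE}{\ensuremath{\mathsf{coSAFETY}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\wX}{\widetilde{\mathsf{X}}}
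\newcommand{\F}{\mathsf{F}}
\newcommand{\Glob}{\mathsf{G}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\Rel}{\mathbin{\mathsf{R}}}
\newcommand{\Wun}{\mathbin{\mathsf{W}}}
\newcommand{\Mrel}{\mathbin{\mathsf{M}}}
\newcommand{\chop}{\mathbin{;}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\sem}[1]{[\![#1]\!]}
\DeclareMathOperator{\nx}{nx}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Pref}{Pref}
\DeclareMathOperator{\tow}{tow}

\title{A temporal logic characterization of quantifier alternation\\
and of its safety and co-safety languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Kamp's theorem, \emph{Linear Temporal Logic} (\LTL) and first-order logic
define the same languages of words. Cimatti, Geatti, Gigante, Montanari, and
Tonetta gave a counterpart for safety and co-safety languages, which matches
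\SLTL{} and \CLTL{} with two first-order fragments, \SFO{} and \CFO. We ask
what the quantifier alternations of these fragments correspond to in a
temporal formula.

The answer is that they correspond to alternations between the left and the
right argument of \emph{until}, and that this holds for all of \LTL. We define
syntactic fragments $\E_k$ and $\A_k$ of future-only \LTL{} by counting such
alternations, with \emph{release} treated dually and \emph{tomorrow}
restricted at the first level. For every $k\ge1$, over finite and over
infinite words, they capture exactly the levels $\Sigma_k$ and $\Pi_k$ of the
quantifier alternation hierarchy, for formulas evaluated at the first
position. A variant captures the dot-depth hierarchy. Moreover, the safety and
co-safety languages of each level are captured by the \SLTL{} and \CLTL{}
formulas of that same level.

We then show that, for fixed $k$ and unboundedly many proposition letters,
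translating $\Sigma_k$ into \LTL{} takes exactly $k$ exponentials in the
number of distinct subformulas, already for \CFO. Finally, we show that the
$\exists\forall$ normal form claimed for \CFO{} by Cimatti et al.\ fails, and
we give a correct one. Their expressive completeness theorems follow from
ours.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Linear Temporal Logic} (\LTL) owes much of its standing as a
specification language to the theorem of Kamp~\cite{Kamp68} and Gabbay et
al.~\cite{GPSS80}: over finite and infinite words, it is as expressive as
first-order logic (\FO). The standard measure of the complexity of a
first-order property is the number of quantifier blocks needed to define it.
This gives the classes $\Sigma_k$ and $\Pi_k$, which on finite words
correspond to the Straubing--Th\'erien and dot-depth hierarchies of
star-free languages~\cite{Thomas82,PP86}. Kamp's theorem does not say what
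these classes look like inside \LTL.

A \emph{safety} language is one whose violations are witnessed by finite
prefixes, and a \emph{co-safety} language is the complement of a safety
language. Both admit simpler verification algorithms than general
properties~\cite{KV01}. Chang, Manna, and Pnueli~\cite{CMP92} showed that
those definable in \LTL{} are captured by the fragments \SLTL, which has no
\emph{until}, and \CLTL, which has no \emph{release}. Cimatti et
al.~\cite{CGGMT23} introduced first-order fragments \SFO{} and \CFO{} for the
same languages. Their translation from \CFO{} to \CLTL{} passes through
formulas with two quantifier blocks, $\exists^*\forall^*$, and turns these
into chains of \emph{until} operators nested in the right argument.

This suggests a question. \emph{If two quantifier blocks of \CFO{} give
right-nested chains, which \CLTL{} formulas correspond to $k$ blocks?}
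According to \cite[Lemma~3.9]{CGGMT23}, two blocks always suffice. We show
that this lemma is false and that no fixed number of blocks suffices. We then
answer the question for every $k$, and the answer turns out to apply to the
whole of \LTL. Our results fall into three parts.

The first part is a level-by-level version of Kamp's theorem. In
$\alpha\Un\varepsilon$, the formula $\varepsilon$ must hold at \emph{some}
position, and $\alpha$ at \emph{all} positions of an interval. Call the right
argument existential and the left one universal, and do the opposite for
\emph{release}. Counting the alternations between the two kinds along the
branches of a formula gives fragments $\E_k$ and $\A_k$
(Definition~\ref{def:levels}). For instance,
\[
 p_1\Un(p_2\Un(p_3\Un\cdots))\in\E_2
 \qquad\text{and}\qquad
 ((\cdots\Un p_3)\Un p_2)\Un p_1\in\A_2,
\]
whatever the length of the chain. It is easy to translate $\E_k$ into
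$\Sigma_k$. We prove the converse for every $k\ge1$, over finite and infinite
words, without past operators and without losing a level
(Theorem~\ref{thm:kamp}). The first level is folklore, and the second is
essentially known from work on partially ordered
automata~\cite{STV01,Maidl00,Boj08}. To our knowledge, no characterization by
fragments of \LTL{} was known for the higher levels. The main step is a direct
construction that evaluates a formula on a prefix of the word using only
positive tests of the same level. It also gives a short proof of Kamp's
theorem for words.

The second part concerns safety. The safety and co-safety languages of
$\Sigma_k$ and of $\Pi_k$ are captured by the \SLTL{} and \CLTL{} formulas of
$\E_k$ and of $\A_k$, in all four combinations
(Theorems~\ref{thm:cosafety} and~\ref{thm:safety}). Thus the theorem of Chang,
Manna, and Pnueli holds inside every level. The fragments \SFO{} and \CFO{}
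have the corresponding property in only two of the four combinations.

The third part measures the translation. For fixed $k$, it produces $k$-fold
exponentially many distinct subformulas. When the number of proposition
letters is unbounded, this tower height is necessary, even if the input is in
\CFO{} and the output may be any \LTL{} formula (Theorem~\ref{thm:size}). In
particular, the polynomial translation asked for in~\cite{CGGMT23} does not
exist. We also give the counterexample to the two-block normal form, and a
normal form that replaces it.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:fragments} defines
the fragments and gives the construction for prefixes.
Section~\ref{sec:kamp} proves that they capture the quantifier alternation
hierarchy, and Section~\ref{sec:safety} treats safety and co-safety.
Section~\ref{sec:comparison} discusses succinctness, the normal form, and
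other hierarchies. Section~\ref{sec:conclusions} lists some open questions.

\section{Preliminaries}
\label{sec:prelim}

Let $\AP$ be a finite set of proposition letters and let $\Gamma=2^{\AP}$.
Words over $\Gamma$ may be finite or infinite, and are nonempty unless stated
otherwise. Positions start at $0$, and $\sigma_{[i,j]}$ is the factor of
$\sigma$ from $i$ to $j$ inclusive. A \emph{prefix} of $\sigma$ is a word
$\sigma_{[0,j]}$ with $0\le j<|\sigma|$.

A \emph{domain} $D$ is either $\Gamma^+$ or $\Gamma^\omega$. For
$L\subseteq D$, let $\Pref(L)$ be the set of prefixes of words of $L$. The
\emph{closure} of $L$ is
\[
 \cl(L)=\{\sigma\in D\mid\text{all prefixes of $\sigma$ are in }\Pref(L)\}.
\]
We call $L$ a \emph{safety} language if $L=\cl(L)$, and a \emph{co-safety}
language if $D\setminus L$ is a safety language. The two classes are written
\SAFE{} and \COSAFE, the domain being understood.

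Formulas of \LTL{} are future-only and in negation normal form:
\[
 \phi::=\top\mid\bot\mid p\mid\neg p\mid\phi\land\phi\mid\phi\lor\phi\mid
 \X\phi\mid\wX\phi\mid\phi\Un\phi\mid\phi\Rel\phi .
\]
The \emph{tomorrow} $\X\phi$ holds at $i$ if position $i+1$ exists and
satisfies $\phi$. The \emph{until} $\alpha\Un\varepsilon$ holds at $i$ if
$\varepsilon$ holds at some position $j\ge i$ and $\alpha$ holds at
$i,\dots,j-1$. The \emph{weak tomorrow} $\wX$ and the \emph{release} $\Rel$
are their duals, and $\neg\phi$ stands for its negation normal form. We put
$\F\phi=\top\Un\phi$ and $\Glob\phi=\bot\Rel\phi$, and write
$\sigma\models\phi$ for $\sigma,0\models\phi$. The \emph{size} $|\phi|$ is the
number of distinct subformulas of $\phi$.

The only temporal operators of \CLTL{} are $\X$ and $\Un$, and those of
\SLTL{} are $\wX$ and $\Rel$. In~\cite{CGGMT23} these two names allow both
tomorrow operators. This makes no difference on infinite words, and the
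restricted versions are the ones used there for safety and co-safety on finite
words.

The logic \FO{} has atoms $y<z$, $y=z$, and $P(y)$ for $p\in\AP$.
Following~\cite{CGGMT23}, we define languages by formulas $\phi(x)$ whose only
free variable $x$ is interpreted as position $0$. The \emph{length} of a
formula is its number of symbols. Let $\Sigma_0=\Pi_0$ be the quantifier-free
formulas, let $\Sigma_{k+1}$ be the closure of $\Pi_k$ under $\land$, $\lor$,
$\exists$, and let $\Pi_{k+1}$ be the closure of $\Sigma_k$ under $\land$,
$\lor$, $\forall$. Being the first position is a $\Pi_1$ property, so for
$k\ge2$ formulas $\phi(x)$ and sentences define the same languages at
level~$k$.

The fragment \CFO{} is built from atoms and negated atoms by $\land$, $\lor$,
and the guarded quantifiers
\[
 \exists y\,(z<y\land\phi)\qquad\text{and}\qquad\forall y\,(z<y<z'\to\phi),
\]
where $y$ differs from $z$ and $z'$. Its dual \SFO{} uses
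$\forall y\,(z<y\to\phi)$ and $\exists y\,(z<y<z'\land\phi)$. Non-strict
guards can be removed by treating the endpoints separately, which does not
change the level.

For a formula $\phi$ of either logic, $\lang_D(\phi)$ is its set of models in
$D$. For a set $\Phi$ of formulas, $\sem{\Phi}_D$ is the class of languages
$\lang_D(\phi)$ with $\phi\in\Phi$. Two formulas are \emph{equivalent} if they
have the same finite models and the same infinite models.

\begin{prop}[cf.~\cite{CGGMT23}]
\label{prop:prefix}
A word satisfies a formula of \CLTL{} or \CFO{} if and only if one of its
prefixes does. A word satisfies a formula of \SLTL{} or \SFO{} if and only if
all its prefixes do. Hence these formulas define co-safety and safety
languages, respectively, in both domains.
\end{prop}
\begin{proof}
If a formula of \CLTL{} or \CFO{} holds in $\sigma$ at given positions, then
$\sigma$ has a prefix $u$ containing these positions such that the formula
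holds there in every word that starts with $u$, including $u$ itself. This
follows by structural induction, since each operator needs only finitely many
instances of its arguments. The first claim follows, and the second is dual.
\end{proof}

\section{The fragments $\E_k$ and $\A_k$}
\label{sec:fragments}

This section defines the temporal hierarchy and proves the closure property on
which the rest of the paper depends. Table~\ref{tab:summary} collects the
characterizations that we shall obtain.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Languages & Temporal fragment & First-order fragment\\
\midrule
$\sem{\Sigma_k}_D$ & $\E_k$ & $\Sigma_k$\\
$\sem{\Pi_k}_D$ & $\A_k$ & $\Pi_k$\\
$\sem{\Sigma_k}_D\cap\COSAFE$ & $\E_k\cap\CLTL$ & $\Sigma_k\cap\CFO$\\
$\sem{\Pi_k}_D\cap\SAFE$ & $\A_k\cap\SLTL$ & $\Pi_k\cap\SFO$\\
$\sem{\Sigma_k}_D\cap\SAFE$ & $\E_k\cap\SLTL$ & not $\Sigma_k\cap\SFO$\\
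$\sem{\Pi_k}_D\cap\COSAFE$ & $\A_k\cap\CLTL$ & not $\Pi_k\cap\CFO$\\
\bottomrule
\end{tabular}
\caption{Fragments that capture each class, for $k\ge1$ and both domains. The
two negative entries are for $k\ge2$ and at least two proposition letters.}
\label{tab:summary}
\end{table}

\begin{defi}[$\E_k$ and $\A_k$]
\label{def:levels}
Let $\E_0=\A_0$ be the set of formulas $\pi$ without temporal operators. The
formulas $\varepsilon_k$ of $\E_k$ and $\alpha_k$ of $\A_k$ are generated by
\begin{align*}
 \varepsilon_1&::=\pi\mid\varepsilon_1\land\varepsilon_1\mid
   \varepsilon_1\lor\varepsilon_1\mid\F\varepsilon_1\mid\X\F\varepsilon_1,\\
 \alpha_1&::=\pi\mid\alpha_1\land\alpha_1\mid\alpha_1\lor\alpha_1\mid
   \Glob\alpha_1\mid\wX\Glob\alpha_1,
\intertext{and, for $k\ge2$, by}
 \varepsilon_k&::=\alpha_{k-1}\mid\varepsilon_k\land\varepsilon_k\mid
   \varepsilon_k\lor\varepsilon_k\mid\X\varepsilon_k\mid\wX\varepsilon_k\mid
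   \alpha_{k-1}\Un\varepsilon_k\mid\varepsilon_k\Rel\alpha_{k-1},\\
 \alpha_k&::=\varepsilon_{k-1}\mid\alpha_k\land\alpha_k\mid
   \alpha_k\lor\alpha_k\mid\X\alpha_k\mid\wX\alpha_k\mid
   \alpha_k\Un\varepsilon_{k-1}\mid\varepsilon_{k-1}\Rel\alpha_k.
\end{align*}
\end{defi}

From the second level on, both fragments contain both binary operators. They
differ in the argument in which nesting is free. The first level restricts
\emph{tomorrow} because the successor relation is not atomic in \FO; see
Theorem~\ref{thm:succ} for the variant in which it is. The following facts are
immediate by induction on the grammar.

\begin{obs}
\label{obs:basic}
Negation exchanges $\E_k$ and $\A_k$. Both are closed under subformulas and
contained in $\E_{k+1}\cap\A_{k+1}$, and every formula belongs to some level.
Let $k\ge1$. If $\alpha\Un\varepsilon$ or $\varepsilon\Rel\alpha$ is in
$\E_k$, then $\alpha\in\A_{k-1}$. If it is in $\A_k$, then
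$\varepsilon\in\E_{k-1}$.
\end{obs}

\begin{lem}
\label{lem:easy}
Every formula of $\E_k$ (resp., $\A_k$) is equivalent to a formula of
$\Sigma_k$ (resp., $\Pi_k$).
\end{lem}
\begin{proof}
We translate at an arbitrary position $x$, by induction on $k$ and on the
grammar. By negation it suffices to treat $\E_k$. Literals and Boolean
connectives are clear. The formulas $\F\varepsilon$ and $\X\F\varepsilon$
become $\exists y(x\le y\land\varepsilon(y))$ and
$\exists y(x<y\land\varepsilon(y))$. For $k\ge2$ we translate
\begin{align*}
 \X\varepsilon&\quad\text{as}\quad
  \exists y\big(x<y\land\forall z\,\neg(x<z<y)\land\varepsilon(y)\big),\\
 \alpha\Un\varepsilon&\quad\text{as}\quad
  \exists y\big(x\le y\land\varepsilon(y)\land
  \forall z(x\le z<y\to\alpha(z))\big).
\end{align*}
The universal conjuncts are in $\Pi_{k-1}$, so both formulas are in
$\Sigma_k$. For $\wX\varepsilon$, add the disjunct $\forall y\,\neg(x<y)$ to
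the translation of $\X\varepsilon$. For $\varepsilon\Rel\alpha$, add the
disjunct $\forall z(x\le z\to\alpha(z))$ to that of
$\alpha\Un(\alpha\land\varepsilon)$.
\end{proof}

In intermediate steps we also use the \emph{weak until}
$\alpha\Wun\varepsilon\equiv(\alpha\Un\varepsilon)\lor\Glob\alpha$ and the
\emph{strong release}
$\varepsilon\Mrel\alpha\equiv\alpha\Un(\alpha\land\varepsilon)$. The
\emph{extended} fragments allow, in the grammar for $k\ge2$, $\Wun$ wherever
$\Un$ is allowed and $\Mrel$ wherever $\Rel$ is allowed.

\begin{lem}
\label{lem:extended}
Every formula of the extended $\E_k$ (resp., $\A_k$) is equivalent to a
formula of $\E_k$ (resp., $\A_k$), of linear size for fixed $k$. If the given
formula uses only $\X,\Un,\Mrel$, the result is in \CLTL. If it uses only
$\wX,\Rel,\Wun$, the result is in \SLTL.
\end{lem}
\begin{proof}
Follow a derivation of the formula, and rewrite each occurrence of $\Wun$ or
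$\Mrel$ according to the fragment whose rule introduces it:
\[
\begin{array}{lll}
 \text{in }\E_l: &
 \alpha\Wun\varepsilon\equiv\varepsilon\lor((\wX\varepsilon)\Rel\alpha),\quad&
 \varepsilon\Mrel\alpha\equiv\alpha\Un(\alpha\land\varepsilon),\\[2pt]
 \text{in }\A_l: &
 \alpha\Wun\varepsilon\equiv\varepsilon\Rel(\alpha\lor\varepsilon),&
 \varepsilon\Mrel\alpha\equiv\alpha\land((\X\alpha)\Un\varepsilon).
\end{array}
\]
As $l\ge2$, each right-hand side stays in the fragment concerned. Each
subformula needs to be rewritten at most once for each fragment of level at
most $k$.
\end{proof}

Our goal for the rest of the section is to express that \emph{some prefix
satisfies $\phi$, and $\psi$ holds where that prefix ends}. The difficulty is
that the operators of $\phi$ cannot see the end of the prefix. We shall
replace the subformulas that would look past it by constants, and update this
replacement a bounded number of times along the word. Guessing which
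subformulas to replace by constants, or by their strong or weak versions, is
an idea used by Esparza, K\v{r}et\'{\i}nsk\'y, Rubio, and
Sickert~\cite{EKS20,ERS24} for the limit behaviour of infinite words. We also
use the classical view of a future formula, read backwards, as a cascade of
two-state reset automata (cf.~\cite{CPP93}).

\begin{defi}[Guarded formulas and cells]
A formula is \emph{guarded} if it is a positive Boolean combination of
constants, literals, and cells. A \emph{cell} is a formula $\X\beta$,
$\wX\beta$, $\X(\alpha\Un\varepsilon)$, or $\wX(\varepsilon\Rel\alpha)$, with
$\alpha,\beta,\varepsilon$ guarded. It is \emph{strong} if it starts with $\X$
and \emph{weak} otherwise.
\end{defi}

Any formula can be made guarded. Replace each $\alpha\Un\varepsilon$ that is
not directly under $\X$ by
$\varepsilon\lor(\alpha\land\X(\alpha\Un\varepsilon))$, and each
$\varepsilon\Rel\alpha$ that is not directly under $\wX$ by
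$\alpha\land(\varepsilon\lor\wX(\varepsilon\Rel\alpha))$. This increases the
size linearly and preserves membership in $\E_k$, $\A_k$, and \SLTL.

The second column of Table~\ref{tab:cells} assigns a guarded formula
$\nx(\theta)$ to each cell $\theta$. At a position that is not the last one,
$\theta$ holds if and only if $\nx(\theta)$ holds at the next position. At the
last position of a finite word, exactly the weak cells hold.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Cell $\theta$ & $\nx(\theta)$ & Strong translation & Weak translation\\
\midrule
$\X\beta$ or $\wX\beta$ & $\beta$ & $\X\beta^m$ & $\wX\beta^m$\\
$\X(\alpha\Un\varepsilon)$ & $\varepsilon\lor(\alpha\land\theta)$ &
 $\X(\alpha^m\Un\varepsilon^m)$ & $\wX(\alpha^m\Wun\varepsilon^m)$\\
$\wX(\varepsilon\Rel\alpha)$ & $\alpha\land(\varepsilon\lor\theta)$ &
 $\X(\varepsilon^m\Mrel\alpha^m)$ & $\wX(\varepsilon^m\Rel\alpha^m)$\\
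\bottomrule
\end{tabular}
\caption{The expansion of a cell, and its translation $\theta^m$ when its
entry in $m$ is $*$. We simplify $\X(\bot\Mrel\alpha^m)$ to $\bot$ and
$\wX(\top\Wun\varepsilon^m)$ to $\top$.}
\label{tab:cells}
\end{table}

Fix a guarded formula $\phi$. Let $\theta_1,\dots,\theta_n$ be the cells among
its subformulas, listed so that each comes after the cells it properly
contains. Then $\nx(\theta_t)$ is a positive Boolean combination of constants,
literals, and $\theta_1,\dots,\theta_t$.

\begin{defi}[Modes]
A \emph{mode} is a map $m\colon\{1,\dots,n\}\to\{0,1,*\}$. The \emph{final}
mode $e$ gives $0$ to the strong cells and $1$ to the weak ones. For a guarded
formula $\beta$ whose cells are among those of $\phi$, the translation
$\beta^m$ leaves constants and literals unchanged and commutes with $\land$
and $\lor$. The formula $\theta_t^m$ is $\bot$ if $m(t)=0$, is $\top$ if
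$m(t)=1$, and is given by Table~\ref{tab:cells} if $m(t)=*$.
\end{defi}

There are two translations, strong and weak, each using one column of the
table throughout. Everything up to Lemma~\ref{lem:complete} holds for both.
They have the following properties.
\begin{enumerate}
\item[(M1)] The formulas $\theta_t^m$ and $\nx(\theta_t)^m$ depend only on
 $m(1),\dots,m(t)$.
\item[(M2)] If $m(t)=*$ and $i+1<|\sigma|$, then $\sigma,i\models\theta_t^m$
 if and only if $\sigma,i+1\models\nx(\theta_t)^m$.
\item[(M3)] If $\beta$ is in $\E_l$ (resp., $\A_l$), then $\beta^m$ is in the
 extended $\E_l$ (resp., $\A_l$).
\end{enumerate}
Property (M1) follows from the order of the cells, and (M2) from the usual
one-step expansions of $\Un$, $\Wun$, $\Rel$, and $\Mrel$. Property (M3) is a
structural induction. For $l\ge2$, use Observation~\ref{obs:basic} and the
fact that every argument keeps its side. For $l=1$, the only cells are
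$\X\F\varepsilon$ in $\E_1$ and $\wX\Glob\alpha$ in $\A_1$. They become
constants, $\X\F\varepsilon^m$, or $\wX\Glob\alpha^m$.

Write $m\prec m'$ if there is an index $t$, called the \emph{pivot}, such that
\[
 m(s)=m'(s)\ \text{ for }s<t,\qquad m(t)=*\ne m'(t),\qquad
 m(s)\ne*\ \text{ for }s>t.
\]
The pivot is unique. Read a mode as a binary number, with index $1$ most
significant and with digit one exactly at the stars. This number decreases
from $m$ to $m'$, so $\prec$ has no cycles. If $m=m'$ or $m\prec m'$, define
the \emph{test}
\[
 T(m,m')=\bigwedge_{s\in I}\nx(\theta_s)^{m'},
\]
where $I$ consists of all $s$ with $m(s)=1$, together with the pivot $t$ if
$m\prec m'$ and $m'(t)=0$. Tests negate no subformula of $\phi$. This is the
reason why the construction will not lose a level.

\begin{defi}[Runs]
A \emph{run} of $\phi$ on $\sigma$ up to $j<|\sigma|$ is a sequence of modes
$m_0,\dots,m_j$ such that $\sigma,0\models\phi^{m_0}$ and, for all $i<j$,
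\begin{equation}
\label{eq:step}
 (m_i=m_{i+1}\ \text{ or }\ m_i\prec m_{i+1})\qquad\text{and}\qquad
 \sigma,i+1\models T(m_i,m_{i+1}).
\end{equation}
It is \emph{accepting} if $m_j=e$.
\end{defi}

The tests of a run are evaluated on the whole word $\sigma$. The next two
lemmas show that accepting runs nevertheless describe satisfaction on the
prefix $\sigma_{[0,j]}$.

\begin{lem}
\label{lem:sound}
Let $m_0,\dots,m_j$ be a run of $\phi$ on $\sigma$, and let
$u=\sigma_{[0,j]}$.
\begin{enumerate}
\item If the run is accepting, then $u\models\phi$.
\item If $\phi=\phi'\land\chi$ with $\chi\in\SLTL$, then $u\models\chi$,
 whether or not the run is accepting.
\end{enumerate}
\end{lem}
\begin{proof}
We first show that, for all $i<j$ and all $s$,
\begin{equation}
\label{eq:local}
 \sigma,i\models\theta_s^{m_i}\quad\text{implies}\quad
 \sigma,i+1\models\nx(\theta_s)^{m_{i+1}}.
\end{equation}
Put $m=m_i$ and $m'=m_{i+1}$, and assume the premise. Then $m(s)\ne0$. If
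$m(s)=1$, the conclusion is a conjunct of the test. If $m(s)=*$, then (M2)
gives $\sigma,i+1\models\nx(\theta_s)^m$. By (M1), this is the conclusion when
$m=m'$ or when $s$ is smaller than the pivot. As $m$ has no star after the
pivot, the remaining case is that $s$ is the pivot. If $m'(s)=0$, the
conclusion is again a conjunct of the test. If $m'(s)=1$, then
$\nx(\theta_s)^{m'}$ is the same positive combination as $\nx(\theta_s)^m$,
with $\top$ in the place of $\theta_s$, so it holds by monotonicity. This
proves~\eqref{eq:local}.

Let $\beta$ be $\phi$ in case (1) and $\chi$ in case (2). In both cases, $m_j$
gives $0$ to every strong cell that occurs in $\beta$; in case (2) there is no
such cell. We show by downward induction on $i\le j$ that
$\sigma,i\models\theta^{m_i}$ implies $u,i\models\theta$, for every cell
$\theta$ that occurs in $\beta$. This implication extends to positive Boolean
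combinations of these cells, literals, and constants.

For $i=j$, a strong cell is translated to $\bot$, and a weak cell holds at the
last position of $u$. For $i<j$, \eqref{eq:local} and the induction hypothesis
give $u,i+1\models\nx(\theta)$, and hence $u,i\models\theta$. Finally,
$\sigma,0\models\beta^{m_0}$ by the definition of a run, so $u\models\beta$.
\end{proof}

\begin{lem}
\label{lem:complete}
If $\sigma_{[0,j]}\models\phi$, then $\phi$ has an accepting run on $\sigma$
up to $j$.
\end{lem}
\begin{proof}
Let $u=\sigma_{[0,j]}$. We construct $m_j,m_{j-1},\dots,m_0$ so that, for
all~$s$,
\begin{equation}
\label{eq:inv}
 \sigma,i\models\theta_s^{m_i}\quad\text{if and only if}\quad
 u,i\models\theta_s.
\end{equation}
This equivalence extends to all guarded formulas over the cells of $\phi$. It
holds for $i=j$ with $m_j=e$.

Let $i<j$ and suppose that $m'=m_{i+1}$ has been constructed. Let
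$v_s\in\{0,1\}$ be the truth value of $\theta_s$ at $i$ in $u$. By
\eqref{eq:inv} at $i+1$,
\begin{equation}
\label{eq:value}
 v_s=1\iff u,i+1\models\nx(\theta_s)\iff\sigma,i+1\models\nx(\theta_s)^{m'}.
\end{equation}
Call $s$ \emph{wrong} if $m'(s)\ne*$ and $m'(s)\ne v_s$. If $s$ is not wrong,
then $\theta_s^{m'}$ has value $v_s$ at $i$ in $\sigma$: this is trivial if
$m'(s)=v_s$, and follows from (M2) and~\eqref{eq:value} if $m'(s)=*$. So, if
no index is wrong, $m_i=m'$ satisfies~\eqref{eq:inv}.

Otherwise, let $t$ be the least wrong index and put
\[
 m_i=m=\big(m'(1),\dots,m'(t-1),\,*,\,v_{t+1},\dots,v_n\big).
\]
Then $m\prec m'$ with pivot $t$. The equivalence~\eqref{eq:inv} holds for
$s<t$ by (M1), and for $s>t$ by construction. To check it for $t$, let $f(b)$
be the value of the Boolean combination $\nx(\theta_t)$ when $\theta_t$ is
given the value $b\in\{0,1\}$, and the literals and the earlier cells are
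given their values at $i+1$ in $u$. By \eqref{eq:inv} at $i+1$, the value of
$\theta_t$ there is $m'(t)$. Hence
\[
 f(m'(t))=v_t\ne m'(t).
\]
A monotone map from $\{0,1\}$ to itself is either the identity or constant, so
$f$ is constantly $v_t$. By (M2), the value of $\theta_t^m$ at $i$ in $\sigma$
is that of $\nx(\theta_t)^m$ at $i+1$. By (M1) and \eqref{eq:inv} at $i+1$,
the latter is $f(b)$ for some $b$. It is therefore $v_t$, as required.

It remains to check the test $T(m_i,m')$. If $m_i(s)=1$, then $v_s=1$
by~\eqref{eq:inv}. If there is a pivot $t$ and $m'(t)=0$, then $v_t=1$ because
$t$ is wrong. So every conjunct holds at $i+1$ by~\eqref{eq:value}. Finally,
$u\models\phi$ and \eqref{eq:inv} at $0$ give $\sigma,0\models\phi^{m_0}$.
\end{proof}

A run never returns to a mode that it has left, so its existence can be stated
by nesting \emph{until} in the right argument. This eliminates the \emph{chop}
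operator of Rosner and Pnueli~\cite{RP86} at the cost of one level.

\begin{lem}
\label{lem:chop}
Let $k\ge1$, $\phi\in\A_k$, and $\psi\in\E_{k+1}$. There is a formula
$\phi\chop\psi$ in $\E_{k+1}$ such that, for every finite or infinite word
$\sigma$,
\[
 \sigma\models\phi\chop\psi\iff
 \sigma_{[0,j]}\models\phi\ \text{ and }\ \sigma,j\models\psi
 \ \text{ for some }j<|\sigma|.
\]
If $\psi$ is in \CLTL, then so is $\phi\chop\psi$. For fixed $k$, its size is
at most $|\psi|+2^{O(|\phi|)}$.
\end{lem}
\begin{proof}
Make $\phi$ guarded and use the strong translation. By recursion along
$\prec$, define
\begin{equation}
\label{eq:chop}
\begin{aligned}
 C_e&=\psi\lor\X\big(T(e,e)\Un(T(e,e)\land\psi)\big),\\
 C_m&=\X\Big(T(m,m)\Un\bigvee_{m':\,m\prec m'}
       \big(T(m,m')\land C_{m'}\big)\Big)\qquad(m\ne e),\\
 C&=\bigvee_m(\phi^m\land C_m),
\end{aligned}
\end{equation}
where an empty disjunction is $\bot$. The mode $e$ has no star, so a run never
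leaves it. By induction along $\prec$, the formula $C_m$ holds at $i$ exactly
when there are modes $m=m_i,\dots,m_j=e$ that satisfy~\eqref{eq:step} at each
step, with $\sigma,j\models\psi$. By Lemmas~\ref{lem:sound}(1)
and~\ref{lem:complete}, $C$ has the required meaning.

Each $\nx(\theta_s)$ is a positive combination of subformulas of $\phi$, so it
is in $\A_k$. By (M3), all tests and all $\phi^m$ are in the extended $\A_k$.
Hence $C$ is in the extended $\E_{k+1}$. Outside $\psi$ it uses only $\X$,
$\Un$, and $\Mrel$. Let $\phi\chop\psi$ be the result of applying
Lemma~\ref{lem:extended} to $C$, which leaves $\psi$ unchanged. There are
$3^n$ modes, with $n=O(|\phi|)$, and each test and each $\phi^m$ has size
$O(|\phi|)$. This gives the size bound.
\end{proof}

\section{$\E_k$ captures $\Sigma_k$}
\label{sec:kamp}

We now prove the converse of Lemma~\ref{lem:easy}. For $\alpha\in\A_k$ and
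$\psi\in\E_{k+1}$, put
\[
 \alpha\cdot\psi=
 \begin{cases}
  \alpha\land\X\F\psi&\text{if }k=0,\\
  \alpha\chop\X\psi&\text{if }k\ge1.
 \end{cases}
\]
This formula is in $\E_{k+1}$, and it is in \CLTL{} whenever $\psi$ is. Its
models are the words $u\sigma$ such that $u$ is a finite model of $\alpha$ and
$\sigma$ is a model of $\psi$. A \emph{$k$-product} is a formula
\[
 \alpha_1\cdot(\alpha_2\cdot(\;\cdots\;(\alpha_{r-1}\cdot\alpha_r)\cdots)),
 \qquad r\ge1,\quad\alpha_1,\dots,\alpha_r\in\A_k.
\]
Every $k$-product is in $\E_{k+1}$.

What remains is the standard argument that turns a block of existential
quantifiers into a concatenation~\cite{Thomas82,PP86}. We give it in a form
that covers infinite words and yields a size bound. Let $V$ be a finite set of
variables containing $x$. A \emph{pattern} for $V$ is a surjection
$\tau\colon V\to\{1,\dots,r\}$ with $\tau(x)=1$. Let $u_1,\dots,u_r$ be words,
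all finite except possibly the last. We write
$(u_1,\dots,u_r)\models_\tau\phi$ if $u_1\cdots u_r$ satisfies $\phi$ when
each $y\in V$ denotes the first position of the factor $u_{\tau(y)}$.

\begin{lem}
\label{lem:decomp}
Let $k\ge0$, let $\phi\in\Sigma_k$ (resp., $\Pi_k$) have its free variables in
$V$, and let $\tau$ be a pattern for $V$. Then
$(u_1,\dots,u_r)\models_\tau\phi$ is equivalent to a finite disjunction of
conditions
\[
 u_1\models\eta_1\ \text{ and }\ \cdots\ \text{ and }\ u_r\models\eta_r,
\]
with all $\eta_i$ in $\E_k$ (resp., $\A_k$). For $\phi\in\Sigma_k$ and
$k\ge1$, the $\eta_i$ can be chosen to be $(k-1)$-products.
\end{lem}
\begin{proof}
The fragments contain $\top$ and are closed under conjunction. So any positive
Boolean combination of statements $u_i\models\eta$, with $\eta$ in one
fragment, can be put in the stated form. In particular, the claim for $\Pi_k$
follows from that for $\Sigma_k$ by negation.

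We use induction on $k$. For $k=0$, the pattern decides the atoms $y<z$ and
$y=z$, while $P(y)$ and $\neg P(y)$ say that $u_{\tau(y)}$ satisfies $p$ and
$\neg p$, respectively.

Now let $\phi\in\Sigma_{k+1}$. We may assume that
$\phi=\exists\bar y\,\phi'$, where $\phi'\in\Pi_k$ and $\bar y$ is disjoint
from $V$. Choosing values for $\bar y$ amounts to choosing a pattern $\tau'$
for $V\cup\bar y$ that orders $V$ as $\tau$ does, and a splitting of each
$u_i$ into as many nonempty factors as $\tau'$ prescribes. There are finitely
many $\tau'$. For each of them, the induction hypothesis expresses $\phi'$ as
a disjunction of conditions, each of which imposes one formula of $\A_k$ on
each factor. Fix such a condition. The splittings of different $u_i$ are
independent, and $u_i$ has a suitable splitting exactly when it satisfies the
$k$-product of the formulas imposed on its factors. Taking the disjunction
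over all $\tau'$ and all conditions proves the claim.
\end{proof}

We can now prove the main theorem.

\begin{thm}
\label{thm:kamp}
Let $k\ge1$. Every formula $\phi(x)\in\Sigma_k$ is effectively equivalent to a
disjunction of $(k-1)$-products. Consequently, in both domains,
\[
 \sem{\Sigma_k}_D=\sem{\E_k}_D\qquad\text{and}\qquad
 \sem{\Pi_k}_D=\sem{\A_k}_D.
\]
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:decomp} with $V=\{x\}$, so that $r=1$. Together with
Lemma~\ref{lem:easy}, this gives the first equality. The second follows by
negation.
\end{proof}

The same proof handles the signature of the dot-depth hierarchy. Define
$\Sigma_k^+$ and $\Pi_k^+$ by also allowing the atoms $y=z+1$ and
$\mathit{last}(y)$. Let $\E_1^+$ be the closure of $\E_0$ under
$\land,\lor,\X,\wX,\F$, and let $\A_1^+$ be its closure under
$\land,\lor,\X,\wX,\Glob$. For $k\ge2$, build $\E_k^+$ and $\A_k^+$ on these
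by the grammar of Definition~\ref{def:levels}.

\begin{thm}
\label{thm:succ}
For $k\ge1$ and both domains, $\sem{\Sigma_k^+}_D=\sem{\E_k^+}_D$ and
$\sem{\Pi_k^+}_D=\sem{\A_k^+}_D$.
\end{thm}
\begin{proof}
Only the first level needs attention. In Lemma~\ref{lem:easy}, translate
$\X\varepsilon$ as $\exists y(y=x+1\land\varepsilon(y))$, and add the disjunct
$\mathit{last}(x)$ for $\wX\varepsilon$. Property (M3) still holds, since the
first level is now closed under $\X$ and $\wX$. Hence Lemma~\ref{lem:chop}
holds as well.

Consider the base case of Lemma~\ref{lem:decomp}. The atom $y=z+1$ holds if
and only if $\tau(y)=\tau(z)+1$ and $u_{\tau(z)}\models\wX\bot$. The atom
$\mathit{last}(y)$ holds if and only if $\tau(y)=r$ and $u_r\models\wX\bot$.
So each factor is constrained by a formula $\pi$, $\pi\land\wX\bot$, or
$\pi\land\X\top$, with $\pi\in\E_0$. These formulas are in $\E_1^+$. Their
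products with $\psi\in\E_1^+$ are defined as $\pi\land\X\F\psi$,
$\pi\land\X\psi$, and $\pi\land\X\X\F\psi$, respectively, and are in $\E_1^+$
too. The rest of the induction is unchanged.
\end{proof}

By \cite{Thomas82,PP86}, it follows that on nonempty finite words the Boolean
combinations of $\E_k^+$ formulas define exactly the languages of dot-depth at
most $k$. For $k\ge2$, the Boolean combinations of $\E_k$ formulas define
level $k$ of the Straubing--Th\'erien hierarchy.

\section{The (co)safety fragment of each level}
\label{sec:safety}

A safety language of level $k$ has a formula of level $k$, and it has a
formula of \SLTL. This section shows that one formula can meet both
requirements. We begin with the familiar closure of the levels under
quotients.

\begin{lem}
\label{lem:quotient}
Let $k\ge1$, let $\phi(x)\in\Sigma_k$ (resp., $\Pi_k$), and let $S$ be a set
of finite or infinite words, which may contain the empty word. Then
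$\{u\in\Gamma^+\mid uv\models\phi\text{ for some }v\in S\}$ is in
$\sem{\Sigma_k}_{\Gamma^+}$ (resp., $\sem{\Pi_k}_{\Gamma^+}$).
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:decomp} with an unused variable $y$ and the pattern
$\tau(x)=1$, $\tau(y)=2$. For every nonempty $v$, the set
$\{u\mid uv\models\phi\}$ is then a union of some of the finitely many
languages $\lang_{\Gamma^+}(\eta_1)$ provided by the lemma. The same holds for
a union of such sets. The empty word contributes $\lang_{\Gamma^+}(\phi)$.
Lemma~\ref{lem:easy} completes the proof.
\end{proof}

\begin{lem}
\label{lem:someprefix}
Let $k\ge1$ and $K\in\sem{\Sigma_k}_{\Gamma^+}$. There are formulas of
$\E_k\cap\CLTL$ and of $\Sigma_k\cap\CFO$ whose finite and infinite models are
exactly the words with a prefix in $K$.
\end{lem}
\begin{proof}
Let $\kappa(x)\in\Sigma_k$ define $K$. By Theorem~\ref{thm:kamp}, $\kappa$ is
equivalent to a disjunction of $(k-1)$-products. For $k=1$ this disjunction is
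already in \CLTL, and Proposition~\ref{prop:prefix} applies. For $k\ge2$,
replace the last factor $\alpha_r$ of each product by $\alpha_r\chop\top$,
which says that some prefix satisfies $\alpha_r$. By Lemma~\ref{lem:chop},
this formula is in $\E_k\cap\CLTL$, and so is the whole modified product.

For the first-order formula, take $\exists y(x\le y\land\kappa')$, where $y$
is fresh and $\kappa'$ is $\kappa$ with all quantifiers restricted to the
interval $[x,y]$. This is the relativization used in~\cite{CGGMT23}, and it
adds no quantifier block.
\end{proof}

\begin{lem}
\label{lem:piclosure}
Let $k\ge1$ and $L\in\sem{\Pi_k}_D$. There are formulas of $\A_k\cap\SLTL$ and
of $\Pi_k\cap\SFO$ whose finite and infinite models are exactly the words with
all their prefixes in $\Pref(L)$. In particular, they define $\cl(L)$ in $D$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:quotient}, with $S=\Gamma^*$ or $S=\Gamma^\omega$ according
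to $D$, the language $\Pref(L)$ is in $\sem{\Pi_k}_{\Gamma^+}$. Apply
Lemma~\ref{lem:someprefix} to its complement and negate the two formulas.
\end{proof}

This answers the question posed in the introduction.

\begin{thm}
\label{thm:cosafety}
For $k\ge1$ and both domains,
\begin{align*}
 \sem{\Sigma_k}_D\cap\COSAFE&=\sem{\Sigma_k\cap\CFO}_D=\sem{\E_k\cap\CLTL}_D,\\
 \sem{\Pi_k}_D\cap\SAFE&=\sem{\Pi_k\cap\SFO}_D=\sem{\A_k\cap\SLTL}_D.
\end{align*}
\end{thm}
\begin{proof}
In the second line, the two syntactic classes are contained in the first class
by Proposition~\ref{prop:prefix} and Lemma~\ref{lem:easy}. The converse is
Lemma~\ref{lem:piclosure}, since a safety language equals its closure. The
first line follows by negation.
\end{proof}

Taking the union over $k$ gives the characterizations of the safety and
co-safety languages of \LTL{} in \cite{CMP92,CGGMT23}.

Two combinations remain: safety languages in $\Sigma_k$ and co-safety
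languages in $\Pi_k$. Stating that all prefixes lie in a $\Sigma_k$ language
would add a quantifier block. We instead make every operator
in~\eqref{eq:chop} weak. This admits runs that never accept, and
Lemma~\ref{lem:sound}(2) lets us control them.

\begin{lem}
\label{lem:sigmaclosure}
If $k\ge1$ and $L\in\sem{\Sigma_k}_D$, then $\cl(L)\in\sem{\E_k\cap\SLTL}_D$.
\end{lem}
\begin{proof}
Let $k=1$. A model of a $0$-product remains a model when any finite word is
inserted after its first letter. So $\cl(L)$ consists of the words of $D$
whose first letter is the first letter of some word of $L$. This language is
defined without temporal operators.

Let $k\ge2$. It suffices to find $\gamma\in\E_k\cap\SLTL$ with
$L\subseteq\lang_D(\gamma)\subseteq\cl(L)$, because $\lang_D(\gamma)$ is a
safety language and therefore also contains $\cl(L)$. By
Theorem~\ref{thm:kamp}, and by taking disjunctions, we may assume that $L$ is
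nonempty and is defined by a single product of formulas
$\alpha_1,\dots,\alpha_r\in\A_{k-1}$. Put
\[
 L_r=\lang_D(\alpha_r),\qquad K_i=\lang_{\Gamma^+}(\alpha_i),\qquad
 L_i=K_iL_{i+1}\quad(i<r).
\]
Then $L=L_1$, and every $L_i$ is nonempty. By downward induction on $i$, we
construct $\gamma_i\in\E_k\cap\SLTL$ with
$L_i\subseteq\lang_D(\gamma_i)\subseteq\cl(L_i)$.
Lemma~\ref{lem:piclosure}, at level $k-1$, provides $\gamma_r$.

Let $i<r$. Applied to $K_i$, the same lemma gives $\chi\in\A_{k-1}\cap\SLTL$
whose finite models are the words of $\Pref(K_i)$. Let
$\phi=\alpha_i\land\chi$, with both conjuncts made guarded. Its set of finite
models is still $K_i$. Form~\eqref{eq:chop} for $\phi$ and
$\psi=\wX\gamma_{i+1}$, using the weak translation and replacing the displayed
operators $\X$ and $\Un$ by $\wX$ and $\Wun$. By (M3) and
Lemma~\ref{lem:extended}, the result is equivalent to a formula
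$\gamma_i\in\E_k\cap\SLTL$.

The strong operators imply the weak ones, so Lemma~\ref{lem:complete} gives
$L_i\subseteq\lang_D(\gamma_i)$. Conversely, let $\sigma\in D$ satisfy
$\gamma_i$. A formula $\wX(T(m,m)\Wun\delta)$ holds at a position exactly when
$\X(T(m,m)\Un\delta)$ holds there or $T(m,m)$ holds at all later positions. In
the second case a run can stay in mode $m$ through the rest of the word. By
induction along $\prec$, one of the following holds.
\begin{enumerate}
\item There is an accepting run up to some $j$ with
 $\sigma,j\models\wX\gamma_{i+1}$. By Lemma~\ref{lem:sound}(1),
 $\sigma_{[0,j]}\in K_i$. The rest of $\sigma$ is empty or belongs to
 $\cl(L_{i+1})$. As $L_{i+1}$ is nonempty, in both cases every prefix of
 $\sigma$ is in $\Pref(K_iL_{i+1})$.
\item There is a run up to every $j<|\sigma|$. By Lemma~\ref{lem:sound}(2),
 every prefix of $\sigma$ satisfies $\chi$, and so belongs to
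 $\Pref(K_i)\subseteq\Pref(K_iL_{i+1})$.
\end{enumerate}
In either case $\sigma\in\cl(L_i)$.
\end{proof}

\begin{thm}
\label{thm:safety}
For $k\ge1$ and both domains,
\begin{align*}
 \sem{\Sigma_k}_D\cap\SAFE&=\sem{\E_k\cap\SLTL}_D,\\
 \sem{\Pi_k}_D\cap\COSAFE&=\sem{\A_k\cap\CLTL}_D.
\end{align*}
\end{thm}
\begin{proof}
The first equality follows from Lemmas~\ref{lem:sigmaclosure}
and~\ref{lem:easy} and Proposition~\ref{prop:prefix}. The second is its dual.
\end{proof}

Mareti\'c, Torabi Dashti, and Basin~\cite{MDB14} proved that the closure of an
\LTL-definable language is \LTL-definable. Lemmas~\ref{lem:piclosure}
and~\ref{lem:sigmaclosure} show that it also stays in the same level.

\section{Comparison with related fragments}
\label{sec:comparison}

We compare the temporal levels first with the first-order ones, in size and in
the treatment of safety. We then turn to the normal form of~\cite{CGGMT23} and
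to other hierarchies in temporal logic.

\subsection{Succinctness of $\Sigma_k$ with respect to $\E_k$}

Let $\tow_0(n)=n$ and $\tow_{k+1}(n)=2^{\tow_k(n)}$. The nonelementary gap
between \FO{} and \LTL{} goes back to Stockmeyer~\cite{Stock74}. The next
theorem gives the height of the tower at each level. Its lower bound uses the
usual encoding of nested sets, and a counting argument in the style
of~\cite{EVW02}.

\begin{thm}
\label{thm:size}
Fix $k\ge1$.
\begin{enumerate}
\item Every $\phi(x)\in\Sigma_k$ of length $n$ is equivalent to a formula of
 $\E_k$ with at most $\tow_k(O(n^2))$ distinct subformulas. If
 $\phi\in\CFO$, this formula can be chosen in \CLTL.
\item For every $n\ge3$ there is $\phi(x)\in\Sigma_k\cap\CFO$, of length
 $O(n)$ and over $n+2k$ proposition letters, such that every \LTL{} formula
 with the same finite models, or with the same infinite models, has at least
 $\tow_k(n-2)$ distinct subformulas.
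\end{enumerate}
\end{thm}
\begin{proof}
(1) Put $\phi$ in prenex form, with $k$ possibly empty blocks and at most $n$
variables, and follow the proof of Lemma~\ref{lem:decomp}. Let $\Theta_l$
consist of the temporal formulas produced, over all patterns, after the $l$
innermost blocks have been eliminated: literals for $l=0$, and products for
$l\ge1$. Close $\Theta_l$ under negation and subformulas, and let $N_l\ge1$
bound its cardinality. We may take $N_0=O(n)$.

A product of the next stage has at most $n$ factors, each the conjunction of a
subset of $\Theta_l$. There are at most $(2^{N_l}+1)^n$ such products. Each
factor has size $O(N_l)$, so each product has size at most $n2^{O(N_l)}$ by
Lemma~\ref{lem:chop}. We may therefore take $N_{l+1}=2^{O(nN_l)}$, which gives
$N_k\le\tow_k(O(n^2))$. The final disjunction has size $O(N_k)$.

If $\phi\in\CFO$, its models are the words with a prefix in
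$\lang_{\Gamma^+}(\phi)$, by Proposition~\ref{prop:prefix}. Modify the last
factors as in Lemma~\ref{lem:someprefix}. The same estimate applies.

(2) A \emph{$0$-object} is a subset of $\{p_1,\dots,p_n\}$, and an
\emph{$(l+1)$-object} is a set of $l$-objects. Define relations on $l$-objects
by
\[
 R_0(s,t)\iff s\ne t,\qquad
 R_{l+1}(S,T)\iff\neg R_l(s,t)\ \text{ for some }s\in S,\ t\in T.
\]
The code $\langle s\rangle$ of a $0$-object is the letter $s$. For
$1\le l\le k$, the code of an $l$-object consists of the codes of its
elements, in a fixed order, enclosed between new letters $\{o_l\}$ and
$\{c_l\}$.

We define formulas $\rho_l(y,y',z,z')\in\Sigma_l$ that express $R_l$ whenever
$[y,y']$ and $[z,z']$ are codes of $l$-objects. Put
\begin{align*}
 \mathit{obj}_l(a,a')&=a<a'\land O_l(a)\land C_l(a')\land
   \forall d\,(a<d<a'\to\neg C_l(d)),\\
 \rho_1&=\exists a\in(y,y')\ \exists b\in(z,z')\
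   \textstyle\bigwedge_{i=1}^n(P_i(a)\leftrightarrow P_i(b)),\\
 \rho_{l+1}&=\exists a,a'\in(y,y')\ \exists b,b'\in(z,z')\
   \big(\mathit{obj}_l(a,a')\land\mathit{obj}_l(b,b')\land
   \neg\rho_l(a,a',b,b')\big),\\
 \phi(x)&=\exists y\,\exists z\,\exists z'\,
   \big(x<y<z<z'\land C_k(y)\land O_k(z)\land C_k(z')\land
   \rho_k(x,y,z,z')\big).
\end{align*}
Here $O_l$ and $C_l$ are the predicates for $o_l$ and $c_l$. All quantifiers
of $\rho_k$ are bounded on both sides. Hence, after pushing negations inwards
and moving the three outer guards to their quantifiers, $\phi$ is in
$\Sigma_k\cap\CFO$. Its length is $O(n)$. For $k$-objects $S$ and $T$, the
word $\langle S\rangle\langle T\rangle$ satisfies $\phi$ if and only if
$R_k(S,T)$, and the same holds after appending $\emptyset^\omega$.

A \emph{matching} of size $N$ at level $l$ is a list of pairs of $l$-objects
$(s_i,t_i)$, $1\le i\le N$, such that $\neg R_l(s_i,t_j)$ if and only if
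$i=j$. Given one, put $S_I=\{s_i\mid i\in I\}$ and $T_J=\{t_j\mid j\in J\}$
for $I,J\subseteq\{1,\dots,N\}$. Then
\begin{equation}
\label{eq:intersect}
 R_{l+1}(S_I,T_J)\iff I\cap J\ne\emptyset.
\end{equation}
If $N$ is even, divide the indices into pairs, and let $I$ range over the sets
that contain exactly one index of each pair. No such set contains another. So,
by~\eqref{eq:intersect}, the pairs $(S_I,T_{\{1,\dots,N\}\setminus I})$ form a
matching of size $2^{N/2}$ at level $l+1$. Starting from the pairs $(s,s)$ at
level $0$, we obtain matchings of sizes $M_0=2^n$ and $M_{l+1}=2^{M_l/2}$. For
$n\ge3$, induction gives $M_l\ge2\tow_{l+1}(n-2)+4$.

Take the matching at level $k-1$, and let $\psi\in\LTL$ agree with $\phi$ in
$D$. Let $v_J=\langle T_J\rangle$, followed by $\emptyset^\omega$ if
$D=\Gamma^\omega$. By~\eqref{eq:intersect}, $\langle S_{\{i\}}\rangle v_J$
satisfies $\psi$ if and only if $i\in J$. The subformulas of $\psi$ that hold
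at a position are determined by the letter there and by the subformulas that
hold at the next position. Therefore the $2^{M_{k-1}}$ words $v_J$ satisfy
pairwise different sets of subformulas of $\psi$, and
$|\psi|\ge M_{k-1}\ge\tow_k(n-2)$.
\end{proof}

Thus preserving the level does not increase the worst-case height of the
tower. Part~(2) also rules out any elementary translation from \CFO{} to
\CLTL, which settles the question in \cite[Section~6.1]{CGGMT23}.

\subsection{The levels of \SFO{} and \CFO}

The quantifier alternation hierarchy is strict: for every $k\ge2$, some
language of nonempty finite words over two letters is definable by a
$\Sigma_k$ sentence and by no $\Pi_k$ sentence~\cite{BK78,PP86,PZ19}. This
transfers to safety and co-safety languages.

\begin{prop}
\label{prop:strict}
Let $k\ge2$ and $|\AP|\ge2$. In both domains, each of
$\sem{\Sigma_k}_D\setminus\sem{\Pi_k}_D$ and
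$\sem{\Pi_k}_D\setminus\sem{\Sigma_k}_D$ contains a co-safety language and a
safety language.
\end{prop}
\begin{proof}
Choose a two-letter alphabet $B\subsetneq\Gamma$. For $K\subseteq B^+$, let
$K^\sharp$ be the set of words of $D$ with a prefix in $K(\Gamma\setminus B)$.
It is a co-safety language. Let $\mathit{out}(y)$ say that the letter at $y$
is outside $B$, and let $\mathit{first}(y)\in\Pi_1$ say that $y$ is the least
such position and $x<y$. Suppose that a sentence $\kappa$ defines $K$, and let
$\kappa^{<y}$ be its relativization to the positions below $y$. Then
$K^\sharp$ is defined by each of
\[
 \exists y\,(\mathit{first}(y)\land\kappa^{<y}),\qquad
 \neg\mathit{out}(x)\land\exists y\,\mathit{out}(y)\land
 \forall y\,(\mathit{first}(y)\to\kappa^{<y}).
\]
So $K^\sharp$ is $\Sigma_k$-definable if $K$ is, and $\Pi_k$-definable if $K$
is. The converses hold by Lemma~\ref{lem:quotient}, since
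$K=\{u\in B^+\mid uv\in K^\sharp\}$ for any $v\in D$ that starts outside $B$.
Now take for $K$ a language in $\Sigma_k$ and not in $\Pi_k$, and then its
complement in $B^+$. This gives the two co-safety languages, and their
complements in $D$ are the two safety languages.
\end{proof}

By Theorem~\ref{thm:cosafety}, the hierarchies inside \CFO, \SFO, \CLTL, and
\SLTL{} are therefore infinite. We also obtain that Theorem~\ref{thm:safety}
has no counterpart in \SFO.

\begin{prop}
\label{prop:gap}
Let $k\ge2$ and $|\AP|\ge2$. In both domains,
\[
 \sem{\Sigma_k\cap\SFO}_D=\sem{\Pi_{k-1}\cap\SFO}_D
 \subsetneq\sem{\Sigma_k}_D\cap\SAFE,
\]
and dually for $\Pi_k\cap\CFO$.
\end{prop}
\begin{proof}
A formula $\phi(x)\in\Sigma_k\cap\SFO$ is a positive Boolean combination of
literals and quantified formulas whose only free variable is $x$. The
existential ones have the guard $x<y<x$ and are false. The universal ones are
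in $\Pi_{k-1}$, by the definition of $\Sigma_k$. This gives the equality. The
inclusion is strict by Proposition~\ref{prop:strict}.
\end{proof}

\subsection{The $\exists\forall$ normal form}

An \emph{$\exists\forall$-formula} with one free variable has the form
\[
 \exists x_0\cdots\exists x_n\Big(x=x_0<\dots<x_n\land
 \bigwedge_{j=0}^n\eta_j(x_j)\land
 \bigwedge_{j=1}^n\forall y\,(x_{j-1}<y<x_j\to\zeta_j(y))\Big).
\]
In~\cite{CGGMT23}, the \emph{labels} $\eta_j$ and $\zeta_j$ are
quantifier-free formulas in one variable, and Lemma~3.9 of that paper states
that every \CFO{} formula is equivalent to a disjunction of
$\exists\forall$-formulas. This would place all of \CFO{} in $\Sigma_2$,
contrary to Proposition~\ref{prop:strict}. Here is a small counterexample.

\begin{prop}
\label{prop:counter}
In both domains, the language of $(p\lor\X p)\Un q$ is definable in \CFO, but
not by a disjunction of $\exists\forall$-formulas with quantifier-free labels.
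\end{prop}
\begin{proof}
The formula is in \CLTL, so Theorem~\ref{thm:cosafety} gives the first claim.
Suppose that such a disjunction exists, and let $N$ exceed the number of
existential variables of each disjunct. The word $(\emptyset\{p\})^N\{q\}$,
followed by $\emptyset^\omega$ in the infinite case, is a model. Fix a true
disjunct and witnesses for it. One of the first $N$ occurrences of the letter
$\emptyset$ is not at a witness. Double this occurrence. The new position has
the same letter as its neighbour, and lies with it between the same two
witnesses or after the last one. So the disjunct remains true. But the new
word contains $\emptyset\emptyset$ before its only $q$, and is not a model.
\end{proof}

The proof in~\cite{CGGMT23} goes wrong in the case of the universal
quantifier. It discards a disjunct that cannot hold for all values of the
quantified variable, although different values may satisfy different
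disjuncts. Rabinovich's proof of Kamp's theorem~\cite{Rab14}, from which the
normal form is adapted, allows arbitrary temporal formulas as labels. Our
construction identifies labels that give each level.

\begin{cor}
\label{cor:normal}
Let $k\ge2$. In both domains, a language is definable in $\Sigma_k\cap\CFO$ if
and only if it is definable by a disjunction of $\exists\forall$-formulas with
labels in $\A_{k-1}\cap\CLTL$, evaluated on the whole word.
\end{cor}
\begin{proof}
With temporal labels, an $\exists\forall$-formula is equivalent to the chain
\[
 \eta_0\land\X\big(\zeta_1\Un(\eta_1\land\X(\zeta_2\Un\cdots
 \X(\zeta_n\Un\eta_n)\cdots))\big).
\]
For labels in $\A_{k-1}\cap\CLTL$, this chain is in $\E_k\cap\CLTL$, and
Theorem~\ref{thm:cosafety} applies.

Conversely, disjunction distributes out of $\land$, of $\X$, and of the right
argument of $\Un$. So if $\psi$ is a disjunction of such chains and
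$\phi\in\A_{k-1}$, then~\eqref{eq:chop} is equivalent to a disjunction of such
chains. Its new labels are built by conjunction from tests, formulas $\phi^m$,
and labels of $\psi$, and can be taken in $\A_{k-1}\cap\CLTL$ by (M3) and
Lemma~\ref{lem:extended}. Also, $\top$ is a chain, and
$\X\psi\equiv\top\land\X(\bot\Un\psi)$. Hence the temporal formula of
Lemma~\ref{lem:someprefix} is equivalent to a disjunction of chains. By
Proposition~\ref{prop:prefix}, every formula of $\Sigma_k\cap\CFO$ is
equivalent to one obtained from that lemma.
\end{proof}

\subsection{Other hierarchies in temporal logic}

The \emph{until hierarchy} of Etessami and Wilke~\cite{EW00} counts nested
\emph{until} operators, regardless of the side on which they are nested. The
languages that separate its levels ask for a factor with many occurrences of
one letter and none of another. They are in $\Sigma_2$, so that hierarchy is
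already infinite inside $\E_2$.

One can also count alternations between the \emph{operators} $\Un$ and $\Rel$.
On infinite words this gives the safety--progress hierarchy, which has
finitely many levels~\cite{CMP92,CP03,ERS24}. The fragments \CLTL{} and
\SLTL{} have no alternation in that sense, and Proposition~\ref{prop:strict}
shows that alternation between \emph{arguments} is unbounded within each of
them.

For two-variable logic with successor, Kufleitner and Lauser~\cite{KL13} match
quantifier alternation with the nesting of negations in unary temporal logic.
Theorems~\ref{thm:kamp} and~\ref{thm:succ} are results of the same kind for
full \FO. Place and Zeitoun~\cite{PZ24} stratify all star-free languages by
iterating a generalized unary temporal logic. Their levels contain the
corresponding levels of the concatenation hierarchies, but do not coincide
with them in general.

\section{Conclusions}
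\label{sec:conclusions}

Over finite and infinite words, the number of quantifier blocks needed for a
property can be read from the way in which \emph{until} and \emph{release}
have to be nested to express it. The same is true within \SLTL{} and \CLTL.
Both results come from one construction, which evaluates a formula on a prefix
by positive tests of the same level and costs one exponential.

Decision procedures for the first-order levels now apply to the temporal ones.
For example, it is decidable whether an \LTL{} formula can be expressed in
$\E_k$ for $k\le4$ on finite words~\cite{Place18}, and in $\E_3$ on infinite
words~\cite{PPZ16}. A recent preprint~\cite{DD26} announces decidability of
every level of the dot-depth hierarchy, which would transfer through
Theorem~\ref{thm:succ}.

We leave three questions open. The first is whether a level-by-level theorem
holds, with past operators, over all Dedekind-complete orders; our
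construction depends on discrete time. The second is the exact cost of the
translation when temporal formulas are written as trees. The third concerns
the number of nested left arguments of \emph{until} in a \CLTL{} formula, as
opposed to the number of alternations: is a bounded number enough for all
co-safety languages of $\Pi_2$?

\end{document}
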